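# Realizability of Tikhonov Iterates in Ill-Posed Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for solving conditional moment restrictions by iterated Tikhonov regularization are usually derived by assuming that a bounded function class contains the population Tikhonov iterates. We ask when this can be true, and whether the rates survive when it is not. We show that the assumption forces the class to generate the singular components of the target if and only if the corresponding singular values are summable. In the Gaussian instrumental variable design, it therefore fails for every nonconstant structural function. More precisely, only $O(\log\log(1/\epsilon))$ values of the hyper-parameter in $[\epsilon,1/2]$ can give a bounded iterate, and we find the sharp constant. We then replace the assumption by one that can always be met, and obtain a phase transition. For first-stage correlation $\rho$ and source exponent $\beta\in(1,2)$, the usual rates hold if $\rho^\beta<1/e$. If $\rho^\beta>1/e$, they fail by a polynomial factor for a bell-shaped structural function, however loose the bound on the class. We also give an application to proximal causal inference, where the assumption can fail even for a constant bridge function.

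## 1 Introduction

A number of identification strategies in causal inference lead to an equation
$$
\mathbb E[g_1(V)h(V_h)-g_0(V)\mid V_q]=0 \tag{1}
$$
for an unknown function $h$. Here $V_h$ and $V_q$ are subvectors of the observed vector $V$, and $g_0,g_1$ are known. The nonparametric instrumental variable (NPIV) model of Newey and Powell (2003) is the case $\mathbb E[h(W)-Y\mid Z]=0$. The bridge functions of proximal causal inference (Miao et al., 2018) are another case.

Ghassami, Robins and Rotnitzky (2025), henceforth GRR, estimate the minimal-norm solution $h_0$ by applying two Tikhonov iterations to a debiased loss over a class $\mathcal H$. Their Theorems 4 and 5 require $\mathcal H$ to contain $h_0$ and also the unconstrained population iterates $h^*_{\lambda,1}$ and $h^*_{\lambda,2}$. The concentration inequality used in the proofs, their Lemma 2, requires $\mathcal H$ to be bounded in the supremum norm.

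Realizability of regularized solutions is also assumed by Liao et al. (2020), Bennett et al. (2023b) and Li et al. (2024). It can be avoided when the source exponent $\beta$ is at most one (Bennett et al., 2023a; Tan and Syrgkanis, 2026). Tan and Syrgkanis reinstate it to benefit from $\beta>1$.

The assumption looks harmless, since the iterates are shrunken versions of $h_0$. However, they are shrunken only in $L^2$. In this paper we ask whether a bounded class can contain them, and what happens to the estimator if it cannot.

Our first result describes the assumption for an arbitrary compact operator. If the singular values on which $h_0$ loads are summable, a closed, convex, symmetric class that contains the iterates must contain a multiple of each singular component of $h_0$. Summability is also necessary for this conclusion.

Our second result concerns the Gaussian design. For every bounded nonconstant $h_0$, the iterates are unbounded for all small $\lambda$ outside a doubly exponentially sparse set.

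Our third result shows that the failure affects the rates themselves. When the minimization is restricted to a ball of bounded functions, the usual order of the regularization bias is retained for weak instruments and lost for strong ones. For $1<\beta<2$, the threshold is $\rho^\beta=1/e$.

Section 2 sets up the problem. Section 3 studies realizability, and Section 4 studies the bias and the estimator over bounded classes. Section 5 treats proximal causal inference, and Section 6 concludes. All proofs are in the appendices.

## 2 The Regularized Integral Equation

Assume $|g_1|\le1$. Let $(Th)(V_q)=\mathbb E[g_1(V)h(V_h)\mid V_q]$, $r_0=\mathbb E[g_0(V)\mid V_q]$ and $Q=T^*T$, so that $\|T\|\le 1$. We assume that $Th=r_0$ has a solution in $L^2$, and write $h_0$ for the solution of minimal norm. Norms and inner products without subscripts are those of $L^2$.

**Assumption 1** ($\beta$-source condition). $h_0=Q^{\beta/2}w_0$ for some $w_0$ with $\|w_0\|\le B$.

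Starting from $h^*_{\lambda,0}=0$, the population iterates are
$$
h^*_{\lambda,t}=\operatorname*{arg\,min}_{h\in L^2}\ \|T(h-h_0)\|^2+\lambda\|h-h^*_{\lambda,t-1}\|^2
=h_0-\lambda^t(Q+\lambda)^{-t}h_0. \tag{2}
$$
We measure the source error and the projected error together through the Hilbert norm
$$
\|u\|_\lambda^2=\|u\|^2+\lambda^{-1}\|Tu\|^2 .
$$
Under Assumption 1, the spectral theorem gives the familiar bounds
$$
\|h^*_{\lambda,t}-h_0\|^2\le B^2\lambda^{\min\{\beta,2t\}},\qquad
\|h^*_{\lambda,t}-h_0\|_\lambda^2\le 2B^2\lambda^{\beta}\quad\text{if }\beta\le 2t-1. \tag{3}
$$

**Definition 1** (Gaussian design). The *Gaussian design* is the NPIV model in which $(W,Z)$ is standard bivariate normal with correlation $\rho\in(0,1)$. We put $\tau=\log(1/\rho)$.

Let $H_k$ be the orthonormal Hermite polynomials, and define $T_sH_k=s^kH_k$. In the Gaussian design, $T=T^*=T_\rho$. Our results are invariant under one-to-one transformations of $W$ and of $Z$, so they also cover Gaussian copulas on $[0,1]^2$. The outcome noise is unrestricted and may be bounded.

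## 3 Realizability of the Iterates

An asymptotic analysis needs realizability at every value of $\lambda$ that is used as the sample size grows.

**Definition 2** (Regular set). A set $\Lambda\subset(0,1]$ is *regular* if, for some $d<\infty$, every interval of length $d$ in $[0,\infty)$ contains a point $\lambda^{-1/2}$ with $\lambda\in\Lambda$.

Every interval $(0,\lambda_0]$ is regular. So is every tail of a sequence $\lambda_n=cn^{-a}$ with $0<a\le2$.

For compact $T$, write $h_0=\sum_j h^{(j)}$, where $h^{(j)}\neq0$, $Qh^{(j)}=\sigma_j^2h^{(j)}$ and $\sigma_1>\sigma_2>\cdots>0$. We call the functions $h^{(j)}$ the *singular components* of $h_0$.

**Theorem 1.** *Let $T$ be compact, let $t\ge1$, and let $\Lambda$ be regular. Let $\mathcal K$ be the $L^2$-closed convex hull of $\{\pm h^*_{\lambda,t}:\lambda\in\Lambda\}$.*

*(i) If $\sum_j\sigma_j<\infty$, then every $h^{(j)}$ belongs to a finite multiple of $\mathcal K$.*

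*(ii) If $\sum_j\sigma_j=\infty$, then no $h^{(j)}$ belongs to a finite multiple of $\mathcal K$.*

In case (i), a Hölder ball or a kernel ball can contain the iterates only if the corresponding function space contains all the singular components. Applied to a ball of $L^\infty$, the theorem gives the following.

**Corollary 1.** *If $\sum_j\sigma_j<\infty$ and $\sup_{\lambda\in\Lambda}\|h^*_{\lambda,t}\|_\infty<\infty$ for a regular $\Lambda$, then every singular component of $h_0$ is bounded. In particular, in an NPIV model where the vector $(W,Z)$ has a nonsingular Gaussian law, in any dimension, $h_0$ must be constant.*

**Remark 1.** Theorem 1 is related to Müntz-type theorems for rational functions with prescribed poles (see Borwein and Erdélyi, 1995), and the proof uses classical tools from that subject. If the joint density of $(W,Z)$ is bounded relative to the product of its marginals, the singular functions are bounded and Corollary 1 gives no obstruction.

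### 3.1 The Gaussian Design

Corollary 1 leaves two ways out. One could let the bound on $\mathcal H$ grow with the sample size, or use a sparse grid such as $\lambda=2^{-j}$. The next result excludes both. Define
$$
N_t(\epsilon)=\#\{\lambda\in[\epsilon,1/2]:\ \|h^*_{\lambda,t}\|_\infty<\infty\}.
$$

**Theorem 2.** *Consider the Gaussian design and let $t\ge1$. For every bounded nonconstant $h_0$,*
$$
\limsup_{\epsilon\to0}\frac{N_t(\epsilon)}{\log\log(1/\epsilon)}\le\frac1{4t\log(1/\rho)} .
$$
*Equality holds for some bounded $h_0$ that satisfies the $\beta$-source condition for every $\beta$.*

**Remark 2.** The Ornstein–Uhlenbeck generator has a half-plane as its spectrum on $L^1$ (Davies and Simon, 1986; Metafune et al., 2002). This implies that for each $\lambda<1$, *some* bounded $h_0$ has an unbounded iterate. Pollard's (1948) result on the divergence of Hermite expansions in $L^p$ is likewise about the existence of bad functions. Theorem 2 applies to *every* nonconstant $h_0$, so no smoothness assumption can restore realizability.

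## 4 Ill-Posed Regression over Bounded Classes

The theorems of GRR are conditional on realizability. The results above do not contradict them, but show that they cannot be applied in the Gaussian design. We now ask whether their conclusions hold there nonetheless.

Normalize the bound on the class to one, and let $\mathcal U=\{h:\|h\|_\infty\le1\}$. Define the *bounded iterates* by $\bar h_{\lambda,0}=0$ and
$$
\bar h_{\lambda,t}=\operatorname*{arg\,min}_{h\in\mathcal U}\ \|T(h-h_0)\|^2+\lambda\|h-\bar h_{\lambda,t-1}\|^2 . \tag{4}
$$
These functions can be realized by a bounded class in every design. We take $\|h_0\|_\infty\le1/2$, so that the constraint is slack at the truth.

**Theorem 3.** *Consider the Gaussian design.*

*(i) Suppose that Assumption 1 holds, that $\|h_0\|_\infty\le1/2$, and that one of the following holds:*

- *$\beta\le1$;*
- *$1<\beta\le2$ and $\rho^\beta<1/e$;*
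- *$2<\beta\le3$ and $\rho^{2(\beta-2)}\le1/(\beta-1)$.*

*Then, for $0<\lambda\le1$ and a constant $C$ depending only on $(\rho,\beta,B)$,*
$$
\|\bar h_{\lambda,1}-h_0\|^2\le C\lambda^{\min\{\beta,2\}},\qquad \|\bar h_{\lambda,2}-h_0\|_\lambda^2\le C\lambda^\beta .
$$

*(ii) Suppose that $1<\beta<2$ and $\rho^\beta>1/e$. There exist $s,c>0$ with the following property. For every $\kappa\in(0,1/2]$, the function $h_0(w)=\kappa e^{-w^2/(2s^2)}$ satisfies the $\beta$-source condition with a bounded $w_0$, and along a sequence $\lambda\to0$,*
$$
\|\bar h_{\lambda,1}-h_0\|^2\ge\lambda^{\beta-c},\qquad \|\bar h_{\lambda,2}-h_0\|_\lambda^2\ge\lambda^{\beta-c}.
$$

In particular, part (ii) applies to every $\beta\in(1,2)$ once the first-stage coefficient of determination $\rho^2$ is at least $1/e\approx0.37$.

**Remark 3.** The threshold has a simple heuristic explanation. Regularization acts at the Hermite degree $K$ for which $\rho^{2K}=\lambda$, and the bias at that degree has size $\rho^{\beta K}$. The $L^2$ mass of $H_K$ extends to $|w|\approx2\sqrt K$, where $|H_K|\approx e^K$. The constraint therefore cuts into the bulk of the bias when $(e\rho^\beta)^K$ is large.

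**Remark 4.** Tikhonov regularization over convex sets was studied by Neubauer (1988), and the case $\beta\le1$ of part (i) is classical. Van der Laan et al. (2025, Appendix D.2) note that a constrained solution may have a worse bias at higher source exponents. Theorem 3 determines when this happens for a boundedness constraint in the Gaussian design. A slack constraint can matter because $\mathcal U$ has empty interior in $L^2$.

### 4.1 Convergence Rate

Let $\hat T$ and $\hat r$ be obtained from an independent sample. The debiased loss and the estimator of GRR are
$$
\ell_h=(\hat Th-g_0)^2+2(\hat Th-\hat r)(g_1h-\hat Th),\qquad
\hat h_{\lambda,t}\in\operatorname*{arg\,min}_{h\in\mathcal H}\ \mathbb E_n\big[\ell_h+\lambda(h-\hat h_{\lambda,t-1})^2\big],
$$
with $\hat h_{\lambda,0}=0$. We work on the event that, for all $h,h',h''\in\mathcal H\cup\{0\}$,
$$
\Big|(\mathbb E_n-\mathbb E)\big[\ell_h-\ell_{h'}+\lambda(h-h'')^2-\lambda(h'-h'')^2\big]\Big|\le\delta_n\|h-h'\|+\delta_n^2 . \tag{5}
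$$
GRR use the critical radius to obtain a deviation inequality of this form. Suppose, for example, that $\mathcal H\subset\mathcal U$ is finite and that $g_0$, $\hat r$, $\hat Th$ and $\|\hat T\|$ are bounded. Then Bernstein's inequality and a union bound give (5) with probability $1-\zeta$ and $\delta_n^2\asymp\log(2|\mathcal H|/\zeta)/n$.

Following GRR, put
$$
\Delta_n=\max\{\delta_n^2,\ \|T-\hat T\|^4,\ \|T-\hat T\|^2\|\hat r-r_0\|^2\}.
$$
Their argument carries over to the bounded iterates in any design.

**Proposition 1.** *Let $0<\lambda\le1$, and let $\mathcal H\subset\mathcal U$ contain $\bar h_{\lambda,1}$ and $\bar h_{\lambda,2}$. On the event (5),*
$$
\|\hat h_{\lambda,2}-\bar h_{\lambda,2}\|_\lambda\le18\sqrt{\Delta_n}/\lambda .
$$

Combining this with Theorem 3 through the triangle inequality gives the following.

**Corollary 2.** *Consider the Gaussian design and the setting of Proposition 1, with the choice $\lambda\asymp\Delta_n^{1/(\beta+2)}$ recommended by GRR. Define*
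$$
\mathcal R_n=\frac{\|\hat h_{\lambda,2}-h_0\|^2}{\Delta_n^{\beta/(\beta+2)}}+\frac{\|T(\hat h_{\lambda,2}-h_0)\|^2}{\Delta_n^{(\beta+1)/(\beta+2)}} .
$$
*In case (i) of Theorem 3, $\mathcal R_n\lesssim1$. In case (ii), $\mathcal R_n\gtrsim\Delta_n^{-c/(\beta+2)}$ for all sufficiently small $\lambda$ in the sequence given there.*

The two denominators are the rates in Theorem 4 of GRR. The first statement establishes these rates under an assumption that can be satisfied in the Gaussian design. The second applies even when $h_0\in\mathcal H$, $\hat T=T$ and $\hat r=r_0$, so better nuisance estimation does not remove the loss.

## 5 Application to Proximal Causal Inference

Let $A$ be a binary treatment, let $W$ and $Z$ be the outcome and treatment proxies, and suppose there are no covariates. The outcome bridge function for $A=1$ solves
$$
\mathbb E[Ah(W)-AY\mid Z,A]=0,
$$
which is (1) with $g_1=A$. The singular functions are no longer polynomials, but Theorem 1 still applies.

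**Corollary 3.** *Suppose that $0<P(A=1)<1$ and $(W,Z)\mid A=a\sim N(m_a,\Sigma)$, where $\Sigma$ has correlation $\rho\in(0,1)$ and the mean of $W$ depends on $a$. Suppose that $Y\ge0$, that $\mathbb E[AY]>0$, and that an outcome bridge function exists. Then, for every $t\ge1$ and every regular $\Lambda$,*
$$
\sup_{\lambda\in\Lambda}\|h^*_{\lambda,t}\|_\infty=\infty .
$$

**Example 1.** Let the confounder satisfy $U\mid A\sim N(A,1)$, and let $W$ and $Z$ equal $U$ plus independent Gaussian errors. Corollary 3 covers every binary outcome with $\mathbb E[AY]>0$ that admits a bridge function. This includes $Y\equiv1$, for which $h_0\equiv1$.

## 6 Conclusion

Realizability of the Tikhonov iterates is a strong condition on the operator. When the singular values are summable, it requires the function class to generate the singular components of the target. In the Gaussian design, it is incompatible with boundedness unless the target is constant. Realizability of the bounded iterates is a workable substitute, and for $1<\beta<2$ it yields the usual rates on one side of the curve $\rho^\beta=1/e$ and not on the other.

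We have not settled the boundary case $\rho^\beta=1/e$, or whether the conditions of Theorem 3(i) are necessary for $\beta\ge2$. Our proof gives a positive but possibly very small exponent $c$, and its optimal value remains open.

## Appendix A: Proofs

The transform $\mathcal G$, the functions $e_\mu$, and the operators $S$ and $J$ are defined in Appendix B.

### Proof of Theorem 1

**Part (i).** Suppose that $f\in L^2$ satisfies $|\langle f,h^*_{\lambda,t}\rangle|\le1$ for all $\lambda\in\Lambda$, and put $b_j=\langle f,h^{(j)}\rangle$. By the bipolar theorem, it suffices to bound each $|b_j|$ independently of $f$.

By orthogonality and Cauchy–Schwarz, $\sum_j|b_j|<\infty$. Letting $\lambda\to0$ in $\Lambda$ gives $|\langle f,h_0\rangle|\le1$. Hence, by (2), the function
$$
G(z)=\sum_jb_j(1+\sigma_j^2z^2)^{-t}
$$
satisfies $|G(\pm\lambda^{-1/2})|\le2$ for $\lambda\in\Lambda$.

Let $a_j=\min\{\sigma_j,\varepsilon\}$, with $\varepsilon>0$ so small that $\alpha:=4t\sum_ja_j\le1/(2d)$. Define the entire function
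$$
M(z)=\prod_j(1+\sigma_j^2z^2)\Big(\frac{\sin 2a_jz}{2a_jz}\Big)^2 .
$$
For real $y$ we have $(\sin y/y)^2\le(1+y^2/4)^{-1}$. The $j$th factor is therefore at most $(\sigma_j/a_j)^2$ on the real line, and it has exponential type $4a_j$. Let $C=\prod_j(\sigma_j/a_j)^{2t}$, in which only finitely many factors differ from one.

Apply Lemma 1(a) to the partial products. It shows that $M^t$ and every $\{M/(1+\sigma_j^2z^2)\}^t$ are bounded in modulus by $Ce^{\alpha|\operatorname{Im}z|}$. Thus $F=GM^t$ is entire, of type at most $\alpha$, and bounded on $\mathbb R$.

Every real number is within $d$ of a point at which $|F|\le2C$. Bernstein's inequality gives
$$
\sup_{\mathbb R}|F|\le2C+\alpha d\sup_{\mathbb R}|F|,
$$
so $\sup_{\mathbb R}|F|\le4C$ and $|F(i/\sigma_j)|\le4Ce^{\alpha/\sigma_j}$. The function $M$ has a simple zero at $i/\sigma_j$. Hence $F(i/\sigma_j)$ equals $b_j$ times a nonzero constant that does not depend on $f$, which proves (i).

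**Part (ii).** The map $\lambda\mapsto h^*_{\lambda,t}$ extends continuously to $[0,1]$, with value $h_0$ at zero. Suppose that $h^{(k)}$ lies in a multiple of $\mathcal K$. By weak-* compactness, $h^{(k)}=\int h^*_{\lambda,t}\,d\nu(\lambda)$ for a finite signed measure $\nu$ on $[0,1]$. The function
$$
F(z)=\int\Big\{1-\Big(\frac{\lambda}{z^2+\lambda}\Big)^t\Big\}\,d\nu(\lambda),\qquad \operatorname{Re}z>0,
$$
is holomorphic, with $F(\sigma_k)=1$ and $F(\sigma_j)=0$ for $j\ne k$.

On the disc $|z-1|<1$,
$$
|z^2+\lambda|=|z-i\sqrt\lambda|\,|z+i\sqrt\lambda|\ge\sqrt\lambda\operatorname{Re}z\ge\sqrt\lambda\,|z|^2/2 .
$$
Therefore $z^{2t}F(z)$ is bounded on this disc and is not identically zero. Lemma 1(b) gives $\sum_{j\neq k}\sigma_j<\infty$, a contradiction. $\square$

### Proof of Corollary 1

Balls of $L^\infty$ are convex, symmetric and closed in $L^2$, so the first claim follows from Theorem 1(i). For a nonsingular Gaussian law, the canonical correlations $\rho_i$ are less than one. The nonzero singular values are products $\prod_i\rho_i^{k_i}$, which are summable, and their eigenspaces consist of polynomials. A bounded polynomial is constant. $\square$

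### Proof of Theorem 2

**Upper bound.** Reflection commutes with $Q$. Replacing $h_0$ by its even or its odd part therefore cannot decrease $N_t$, and one of these parts is nonconstant. We may thus assume that $h_0$ has parity $p\in\{0,1\}$.

For bounded $h$ with $\mathcal Gh(z)=\sum_ka_kz^k$, define
$$
\mathcal Mh(s)=\sum_{k\ge0}a_k\frac{X^{k-s}}{k-s}+\int_X^\infty\mathcal Gh(x)\,x^{-s-1}dx,\qquad \operatorname{Re}s>0 .
$$
The integral converges by Lemma 2(a). The derivative of the right side in $X$ vanishes, so the definition does not depend on $X>0$. The function $\mathcal Mh$ is meromorphic, and its only possible poles are the positive integers $k$, with residues $-a_k$. In particular, $\mathcal Mh_0\not\equiv0$.

Since $\mathcal G(Qh)(z)=\mathcal Gh(\rho^2z)$, a change of variables gives $\mathcal M(Qh)(s)=\rho^{2s}\mathcal Mh(s)$. Suppose that $u=h_0-h^*_{\lambda,t}$ is bounded. Then $(Q+\lambda)^tu=\lambda^th_0$ yields
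$$
\lambda^t\mathcal Mh_0(s)=(\rho^{2s}+\lambda)^t\,\mathcal Mu(s).
$$
Thus $\mathcal Mh_0$ vanishes to order at least $t$ at each of the nonreal points
$$
\frac{\log(1/\lambda)}{2\tau}+iy_k,\qquad y_k=\frac{(2k+1)\pi}{2\tau},\quad k\in\mathbb Z . \tag{6}
$$

It remains to count these lines of zeros. Put $x_0=(\log2)/(4\tau)$ and
$$
F(s)=\mathcal Mh_0(s+x_0)\,\sin\{\pi(s+x_0-p)/2\}.
$$
By parity, the sine cancels all poles, so $F$ is holomorphic near $\{\operatorname{Re}s\ge0\}$. Cauchy–Schwarz gives $\sum_k|a_k|X^k\le\|h_0\|e^{X^2/2}$. Hence, for all $X\ge1$ and $\operatorname{Re}s\ge0$,
$$
\log|F(s)|\le C+\tfrac\pi2|\operatorname{Im}s|+\tfrac12X^2-\operatorname{Re}s\,\log X .
$$

Apply Lemma 1(c), using $X=1$ on the imaginary axis and $X=\sqrt R$ on the semicircle. The axis contributes at most $\frac12\log R+O(1)$. The semicircle contributes at most
$$
-\frac{\log R}{2\pi}\int_{-\pi/2}^{\pi/2}\cos^2\theta\,d\theta+O(1)=-\tfrac14\log R+O(1).
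$$
The sum over zeros in Lemma 1(c) is therefore at most $\frac14\log R+O(1)$.

Let $\bar x=\log(1/\epsilon)/(2\tau)$ and $R=\bar x\log\bar x$. By (6), each $\lambda$ counted in $N_t(\epsilon)$ gives a line of zeros of $F$ with real part $x\in[x_0,\bar x]$. The partial fraction expansion of $\tanh$ shows that this line contributes at least
$$
t\sum_kx\Big(\frac1{x^2+y_k^2}-\frac1{R^2}\Big)_+\ \ge\ t\tau\tanh(\tau x)-\frac{Cx}{R}\ \ge\ t\tau\tanh(\tau x)-\frac{C}{\log\bar x}.
$$
It follows first that $N_t(\epsilon)$ is finite for every $\epsilon$. Only finitely many lines then have $x$ below any fixed level, and $\tanh(\tau x)\to1$ as $x\to\infty$. We conclude that $t\tau N_t(\epsilon)\le(\frac14+o(1))\log\bar x$, which is the claimed bound.

**Sharpness.** Let $\lambda_j=\exp(-j\rho^{-4tj})$ for $j\ge1$, and write
$$
\Pi(z)=\prod_{j\ge1}(1+\lambda_jz)^t=\sum_{k\ge0}\pi_kz^k .
$$
Every product contributing to $\pi_k$, for $k\ge1$, contains some $\lambda_j$ with $j\ge k/t$. Therefore
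$$
0<\pi_k\le t\,\Pi(1)\sum_{j\ge k/t}\lambda_j\le C\exp\{-(k/t)\rho^{-4k}\}.
$$

Let $f_k(w)=\exp(\rho^{-4k}/2)\cos(\rho^{-2k}w)$. Then $\mathcal Gf_k(z)=\cos(\rho^{-2k}z)$, so $Qf_{k+1}=f_k$. For every $m\ge0$, the series $\sum_k\pi_k\|f_{k+m}\|_\infty$ converges. Hence $h_0=\sum_k\pi_kf_k$ is bounded, is nonconstant, and lies in the range of every power of $Q$.

Fix $j$. The coefficients $\pi_k'$ of $\Pi(z)\{\lambda_jz/(1+\lambda_jz)\}^t$ vanish for $k<t$ and satisfy $0\le\pi'_k\le\pi_k$. Under the correspondence $z^k\leftrightarrow f_k$, the operator $Q$ acts as division by $z$. Thus the bounded function $u=\sum_k\pi_k'f_k$ solves $(Q+\lambda_j)^tu=\lambda_j^th_0$, and $h^*_{\lambda_j,t}=h_0-u$ is bounded. Since $\log\log(1/\lambda_j)=4t\tau j+\log j$, equality holds. $\square$

### Proof of Theorem 3(i)

Let $\mathcal Lh=h_0-\lambda(Q+\lambda)^{-1}(h_0-h)$, so that $h^*_{\lambda,t}=\mathcal Lh^*_{\lambda,t-1}$. Completing the square in (4) shows that $\bar h_{\lambda,t}$ is the $\|\cdot\|_\lambda$-projection of $\mathcal L\bar h_{\lambda,t-1}$ onto $\mathcal U$. Both $\mathcal L$ and this projection are nonexpansive in $\|\cdot\|_\lambda$. Hence
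$$
\|\bar h_{\lambda,t}-h^*_{\lambda,t}\|_\lambda\le\sum_{k=1}^t\ \inf_{h\in\mathcal U}\|h-h^*_{\lambda,k}\|_\lambda .
$$
By (3), the choice $h=h_0$ bounds the term $k=2$ by $\sqrt2B\lambda^{\beta/2}$. It does the same for $k=1$ when $\beta\le1$.

It remains to treat $k=1$ and $\beta>1$, and we may assume that $\lambda$ is small. Write $u=h_0-h^*_{\lambda,1}$. We first split $u=u'+u''$ so that $\|u'\|_\infty\le1/4$ and $\|u''\|\lesssim\lambda^{\beta/2}$.

- If $\beta\le2$, take $u'=0$ and use (3).
- If $\beta>2$, then $u=\lambda T_{\rho^{\beta-2}}Q(Q+\lambda)^{-1}w_0$, so $\|u\|_{L^\beta}\le B\lambda$ by Lemma 2(d). Take $u''=u\,1\{|u|>1/4\}$, which satisfies $\|u''\|^2\le4^{\beta-2}(B\lambda)^\beta$.

In both cases $\beta\tau>1$. In the second case this follows from $2(\beta-2)\tau\ge\log(\beta-1)>2(\beta-2)/\beta$.

Apply Lemma 3 to $u''$, with $K=\lfloor\log(1/\lambda)/(2\tau)\rfloor$ and $1+\varepsilon<\beta\tau$. The resulting function $\tilde u$ satisfies
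$$
\|\tilde u\|_\infty\lesssim\sqrt{K+1}\;\lambda^{\beta/2-(1+\varepsilon)/(2\tau)}\to0 .
$$
Thus $h=h_0-u'-\tilde u$ belongs to $\mathcal U$ for small $\lambda$. The difference $h-h^*_{\lambda,1}=u''-\tilde u$ is orthogonal to $H_0,\dots,H_K$, and $\rho^{2(K+1)}\le\lambda$. Therefore
$$
\|h-h^*_{\lambda,1}\|_\lambda^2\le2\|u''-\tilde u\|^2\lesssim\lambda^\beta .
$$
Combining these bounds with (3) proves the claim. $\square$

### Proof of Theorem 3(ii)

We take $h_0=a\,e_{-\rho^{2\beta'}}$. The exponent $\beta'\in(\beta,2)$ is chosen below, and $a>0$ is chosen so that $h_0(0)=\kappa$. By Lemma 2(c),
$$
h_0=Q^{\beta/2}\big(a\,e_{-\rho^{2(\beta'-\beta)}}\big)=Tq_0,\qquad q_0=a\,e_{-\rho^{2(\beta'-1)}} .
$$
In particular, the source condition holds with a bounded $w_0$.

Write $\bar h_{\lambda,1}=h_0-\lambda v_\lambda$. Expanding the objective in (4) shows that $v_\lambda$ attains the minimum in
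$$
D(\lambda)^2:=\min\big\{\|Tv-q_0\|^2+\lambda\|v\|^2:\ \|h_0-\lambda v\|_\infty\le1\big\}. \tag{7}
$$
Every $v$ with $\|v\|_\infty\le1/(2\lambda)$ is feasible, and every feasible $v$ has $\|v\|_\infty\le2/\lambda$. Taking $v=0$ gives $D(\lambda)\le\|q_0\|$.

Steps 1 and 2 bound $D(\lambda)$ from below. Step 3 transfers this bound to $\|v_\lambda\|$, and Step 4 transfers it to the second iterate.

**Step 1: A Laurent polynomial.** Since $\beta\tau<1$, we can fix $\theta\in(\beta\tau,1)$. The set
$$
\Gamma=\{\xi^2:\ |\xi|=1,\ |\operatorname{Re}\xi|\le\sqrt\theta\}
$$
is a closed arc of the unit circle that omits the point $1$. The point $\mu_*=-\rho^{2(\beta-2)}$ satisfies $1<|\mu_*|<\rho^{-2}$. The complement of $\Gamma\cup\{|\mu|=\rho^{-2}\}\cup\{\mu_*\}$ in the Riemann sphere therefore has two components, one containing $0$ and one containing $\infty$.

By Lemma 1(d), there is a Laurent polynomial $L(\mu)=\sum_{|j|\le d}l_j\mu^j$ such that
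$$
|L|<1\ \text{ on }\ \Gamma\cup\{|\mu|=\rho^{-2}\},\qquad |L(\mu_*)-3|<1 .
$$
Averaging $L(\mu)$ with $\overline{L(\bar\mu)}$, we may assume that its coefficients are real.

Let $\phi(x)=x-1-\log x$ and $C_1=1+\max_{|\mu|=1}|L(\mu)|$. There is a constant $C_2>0$ such that, for all $\xi\ne0$,
$$
\begin{aligned}
\log|L(\xi^2)|&\le C_2\,\phi(|\xi|^2)\qquad\text{if }|\operatorname{Re}\xi|\le\sqrt\theta,\\
\log|L(\rho^{-2}\xi^2)|&\le C_2\,\phi(|\xi|^2),\\
\log|L(\xi^2)/C_1|&\le C_2\,\phi(|\xi|^2).
\end{aligned} \tag{8}
$$
Indeed, each left side is negative when $|\xi|$ is close to one, by compactness. Elsewhere it is at most a constant times $1+\big|\log|\xi|\big|$, which is in turn at most a constant times $\phi(|\xi|^2)$.

Choose $\varepsilon>0$ such that
$$
\varepsilon C_2\le\tfrac14,\qquad 2d\varepsilon\le1,\qquad \varepsilon\log C_1<(\theta-\beta\tau)/2 .
$$
Then choose $\beta'\in(\beta,2)$ so close to $\beta$ that
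$$
L(-\rho^{2(\beta'-2)})>2,\qquad(\beta'-\beta)\tau<\min\{\varepsilon\log2,\ (\theta-\beta\tau)/2\}.
$$
None of these choices depends on $\kappa$.

**Step 2: A lower bound on $D$.** Let $K$ be an even integer within one of $\log(1/\lambda)/(2\tau)$, so that $\lambda\asymp\rho^{2K}$. Let $m$ be the largest even integer not exceeding $\varepsilon K$. Since $2dm\le K$,
$$
F(z)=z^KL(z^2/K)^m/\sqrt{K!}
$$
is a real polynomial. Define polynomials $f$ and $g$ by $\mathcal Gf=F$ and $Tg=f$, so that $\mathcal Gg(z)=F(z/\rho)$.

Put $z=\sqrt K\xi$. The inequality $K^K/K!\le e^K$ gives
$$
|z|^Ke^{-|z|^2/2}/\sqrt{K!}\le e^{-K\phi(|\xi|^2)/2}.
$$
Also $e^{-K\phi(|\xi|^2)/4}\lesssim e^{-|\xi|^2/8}$. By (8) and $mC_2\le K/4$, each of the quantities
$$
|F(z)|\,1\{|\operatorname{Re}z|\le\sqrt{\theta K}\},\qquad\rho^K|F(z/\rho)|,\qquad C_1^{-m}|F(z)|
$$
is at most a constant times $\exp\{|z|^2/2-|z|^2/(8K)\}$.

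Let $I=[-2\sqrt{\theta K},2\sqrt{\theta K}]$. Lemma 2(b) gives $|f(x)|\lesssim\sqrt Ke^{x^2/4}$ on $I$. Together with the norm formula in Lemma 2(a), this yields
$$
\|f1_I\|\lesssim K,\qquad\|g\|\lesssim K\rho^{-K},\qquad
\|f1_{I^c}\|_{L^1}\le\|f\|\,P(W\notin I)^{1/2}\lesssim KC_1^me^{-\theta K}. \tag{9}
$$

On the other hand, Lemma 2(c) gives $\langle g,q_0\rangle=a\,\mathbb E[F(i\rho^{\beta'-2}W)]$. As $K$ and $m$ are even,
$$
|\langle g,q_0\rangle|=\frac{a\rho^{(\beta'-2)K}}{\sqrt{K!}}\ \mathbb E\Big[W^K\,L\big(-\rho^{2(\beta'-2)}W^2/K\big)^m\Big],
$$
and the integrand is nonnegative. Restrict the expectation to $\sqrt K\le W\le\sqrt K+1/\sqrt K$, where the value of $L$ exceeds $2$ for large $K$. Stirling's formula then gives
$$
|\langle g,q_0\rangle|\gtrsim K^{-1}\rho^{(\beta'-2)K}\,2^m. \tag{10}
$$

Now write
$$
\langle g,q_0\rangle=\langle g,q_0-Tv_\lambda\rangle+\langle f1_I,v_\lambda\rangle+\langle f1_{I^c},v_\lambda\rangle .
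$$
Using (7), (9), (10) and $\|v_\lambda\|_\infty\le2/\lambda$, we obtain
$$
K^{-1}\rho^{(\beta'-2)K}2^m\lesssim K\rho^{-K}D(\lambda)+K\rho^{-2K}C_1^me^{-\theta K}.
$$
The last term is negligible relative to the left side, because $\beta'\tau+\varepsilon\log C_1<\theta$. Hence
$$
D(\lambda)\gtrsim K^{-2}\rho^{(\beta-1)K}\exp\big[K\{\varepsilon\log2-(\beta'-\beta)\tau\}\big].
$$
The expression in braces is positive. So there is $c>0$, not depending on $\kappa$, such that for all small $\lambda$,
$$
D(\lambda)\ge\lambda^{(\beta-1)/2-c}. \tag{11}
$$

**Step 3: The first iterate.** The bound (11) could come entirely from the residual $\|Tv_\lambda-q_0\|$. To exclude this, we construct a map that reduces the residual at a controlled cost in the other two norms.

Put $b=\beta'-1$, $y=\rho^{2(b-1)}\in(1,\rho^{-2})$ and $M=2y-1$. Let $J'=\rho^2S(2+\rho^2S)^{-1}$. By Lemma 4, $TJ=J'T$ and $(1+\rho^{2b}S)q_0=a$. Therefore
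$$
(2+\rho^2S)(1+MJ')q_0=2(1+\rho^{2b}S)q_0=2a,
$$
which gives $(1+MJ')q_0=a\,e_{-\rho^2/2}=T(a\,e_{-1/2})$. Consequently, the affine map $\Psi v=a\,e_{-1/2}-MJv$ satisfies
$$
T\Psi v-q_0=-MJ'(Tv-q_0).
$$
Moreover,
$$
M\|J'\|\le\frac{2y-1}{2\rho^{-2}-1}\le y\rho^2=\rho^{2b},\qquad M\le y^2<\rho^{-4}.
$$

By Lemma 4 and $M<\rho^{-4}$, we can fix an integer $k$ for which $M^k\|J^k\|_{L^\infty\to L^\infty}\le1/(8\vartheta)$, where $\vartheta=\rho^{4k}$. The function $\Psi^k0$ is bounded, so for small $\lambda$,
$$
\|\Psi^kv_\lambda\|_\infty\le\frac1{4\vartheta\lambda}+\|\Psi^k0\|_\infty\le\frac1{2\vartheta\lambda}.
$$
Thus $\Psi^kv_\lambda$ is feasible in (7) at level $\vartheta\lambda$, and
$$
D(\vartheta\lambda)\le\vartheta^{b/2}D(\lambda)+C\sqrt\lambda\,(1+\|v_\lambda\|). \tag{12}
$$

Define
$$
\gamma=\limsup_{\lambda\to0}\frac{\log\|v_\lambda\|}{\log(1/\lambda)} .
$$
We have $\gamma\le1/2$ because $D$ is bounded. Take any $\gamma'>\max\{\gamma,(1-b)/2\}$, and put $\tilde D(\lambda)=\lambda^{\gamma'-1/2}D(\lambda)$. For small $\lambda$, (12) gives
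$$
\tilde D(\vartheta\lambda)\le\vartheta^{b/2+\gamma'-1/2}\tilde D(\lambda)+C' .
$$
The coefficient is less than one, so $\tilde D$ is bounded near zero. That is, $D(\lambda)\lesssim\lambda^{1/2-\gamma'}$.

Comparison with (11) forces $\gamma'\ge1-\beta/2+c$ for every such $\gamma'$. Since $(1-b)/2<1-\beta/2$, we conclude that
$$
\gamma\ge1-\beta/2+c>0,\qquad D(\lambda)\le\lambda^{1/2-\gamma-o(1)}. \tag{13}
$$
Fix a sequence $\lambda\to0$ along which $\|v_\lambda\|=\lambda^{-\gamma+o(1)}$. Eventually along this sequence,
$$
\|\bar h_{\lambda,1}-h_0\|^2=\lambda^{2-2\gamma+o(1)}\ge\lambda^{\beta-c}.
$$

**Step 4: The second iterate.** Let $u_t=h_0-\bar h_{\lambda,t}$. The function $u_2$ minimizes $\|u\|_\lambda^2-2\langle u_1,u\rangle$ over a convex set that contains $\{\|u\|_\infty\le1/2\}$. For such $u$, the first-order condition $\langle u_2,u-u_2\rangle_\lambda\ge\langle u_1,u-u_2\rangle$ implies
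$$
\langle u_1,u\rangle\le\|u_2\|_\lambda\,(\|u\|_\lambda+\|u_1\|). \tag{14}
$$

Take $\eta=c/4$, $\lambda'=\lambda^{1-\eta}$ and $u=\lambda(v_\lambda-v_{\lambda'})/8$, so that $\|u\|_\infty\le1/2$. Along our sequence $\|v_{\lambda'}\|=o(\|v_\lambda\|)$, since $\gamma>0$. Hence
$$
\langle u_1,u\rangle=\lambda^{2-2\gamma+o(1)},\qquad \|u\|+\|u_1\|=\lambda^{1-\gamma+o(1)} .
$$
By (13), for small $\lambda$,
$$
\lambda^{-1/2}\|Tu\|\le\sqrt\lambda\,\{D(\lambda)+D(\lambda')\}\le\lambda^{1-\gamma-\eta}.
$$
Substituting in (14) gives $\|u_2\|_\lambda^2\ge\lambda^{2-2\gamma+2\eta+o(1)}$. By (13), this is eventually at least $\lambda^{\beta-c}$. $\square$

### Proof of Proposition 1

We drop $\lambda$ from the subscripts of the iterates. Let $d_t=\|\hat h_t-\bar h_t\|_\lambda$ and $\Phi(h;h')=\|T(h-h_0)\|^2+\lambda\|h-h'\|^2$. The function $\bar h_t$ minimizes $\Phi(\cdot\,;\bar h_{t-1})$ over the convex set $\mathcal U$, and $\hat h_t\in\mathcal U$. Hence
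$$
\lambda d_t^2\le\Phi(\hat h_t;\bar h_{t-1})-\Phi(\bar h_t;\bar h_{t-1})\le\Phi(\hat h_t;\hat h_{t-1})-\Phi(\bar h_t;\hat h_{t-1})+2\lambda d_{t-1}d_t .
$$
Conditioning on $V_q$, as in Proposition 2 of GRR, gives
$$
\mathbb E[\ell_h]=\|T(h-h_0)\|^2-\|(T-\hat T)h\|^2-2\langle(T-\hat T)h,\hat r-r_0\rangle+\text{const}.
$$
The two middle terms together are $4\sqrt{\Delta_n}$-Lipschitz on $\mathcal U$. By (5) and the empirical optimality of $\hat h_t$ against $\bar h_t\in\mathcal H$,
$$
\lambda d_t^2\le5\sqrt{\Delta_n}\,d_t+\Delta_n+2\lambda d_{t-1}d_t .
$$
Thus $d_t\le6\sqrt{\Delta_n}/\lambda+2d_{t-1}$. Since $d_0=0$, the claim follows. $\square$

### Proof of Corollary 3

Standardize $(W,Z)$ given $A=1$. The function $\pi(w)=P(A=1\mid W=w)$ is logistic and nonconstant. Changing the signs of both proxies if necessary, we may assume that it increases to one. We have
$$
Th=A\,(T_\rho h)(Z),\qquad Qh=\pi\,T_{\rho^2}h .
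$$
The inclusion of $L^2(P_W)$ in $L^2(P_{W\mid A=1})$ is bounded, and $T_\rho$ is trace class. Hence the singular values of $T$ are summable.

The operator $Q$ is compact and self-adjoint, and its kernel is strictly positive. By the Perron–Frobenius–Jentzsch theorem, its largest eigenvalue $\sigma^2$ is simple and has a strictly positive unit eigenfunction $\varphi$. Moreover, $\sigma^2=\|T\varphi\|^2\le\mathbb E[\pi\varphi^2]<1$.

The operator $Q$ preserves nonnegative nondecreasing functions, and $\sigma^{-2k}Q^k1\to\langle1,\varphi\rangle\varphi$. Thus $\varphi$ is nondecreasing. If it had a finite limit $l>0$ at $+\infty$, letting $w\to\infty$ in $\pi T_{\rho^2}\varphi=\sigma^2\varphi$ would give $l=\sigma^2l$. So $\varphi$ is unbounded.

Finally,
$$
\sigma^2\langle h_0,\varphi\rangle=\langle r_0,T\varphi\rangle=\mathbb E[AY(T_\rho\varphi)(Z)]>0 .
$$
Hence $h_0$ has an unbounded singular component, and Corollary 1 applies. $\square$

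## Appendix B: Auxiliary Lemmas

**Lemma 1** (Classical results in complex analysis).

*(a) (Bernstein.) If $F$ is entire of exponential type at most $\alpha$ and $|F|\le C$ on $\mathbb R$, then $|F(z)|\le Ce^{\alpha|\operatorname{Im}z|}$ everywhere and $|F'|\le\alpha C$ on $\mathbb R$.*

*(b) (Blaschke.) The zeros $z_j$ of a bounded, not identically zero, holomorphic function on the unit disc satisfy $\sum_j(1-|z_j|)<\infty$.*

*(c) (Carleman.) Let $F\not\equiv0$ be holomorphic near $\{\operatorname{Re}s\ge0\}$. Let $s_j$ be its zeros in the open half-plane, counted with multiplicity. As $R\to\infty$,*
$$
\begin{aligned}
\sum_{|s_j|\le R}\operatorname{Re}s_j\Big(\frac1{|s_j|^2}-\frac1{R^2}\Big)
&=\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|F(Re^{i\theta})|\cos\theta\,d\theta\\
&\quad+\frac1{2\pi}\int_1^R\Big(\frac1{y^2}-\frac1{R^2}\Big)\log|F(iy)F(-iy)|\,dy+O(1).
\end{aligned}
$$

*(d) (Runge.) Let $E\subset\mathbb C\setminus\{0\}$ be compact, and suppose that every component of its complement in the Riemann sphere contains $0$ or $\infty$. Then every function holomorphic near $E$ is a uniform limit on $E$ of Laurent polynomials.*

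See Boas (1954) for (a) and (c), and Rudin (1987) for (b) and (d).

In the remaining lemmas, $W\sim N(0,1)$. The Bargmann (1961) transform is $\mathcal Gh(z)=\mathbb E[h(W)e^{zW-z^2/2}]$. For complex $\mu$ with $|\mu|<1$, we put
$$
e_\mu(w)=(1+\mu)^{-1/2}\exp\Big\{\frac{\mu w^2}{2(1+\mu)}\Big\}.
$$

**Lemma 2** (Gaussian calculus).

*(a) We have $\mathcal GH_k(z)=z^k/\sqrt{k!}$, $\mathcal G(T_sh)(z)=\mathcal Gh(sz)$, and*
$$
\|h\|^2=\frac1\pi\int_{\mathbb C}|\mathcal Gh(z)|^2e^{-|z|^2}\,d^2z .
$$
*For real $x$, $|\mathcal Gh(x)|\le\|h\|_\infty$.*

*(b) For a polynomial $f$ and real $x$, with $z=x/2+iy$,*
$$
|f(x)|\le e^{x^2/4}\int_{\mathbb R}|\mathcal Gf(z)|\,e^{-|z|^2/2}\,dy .
$$

*(c) We have $\mathcal Ge_\mu(z)=e^{\mu z^2/2}$, and hence $T_se_\mu=e_{s^2\mu}$. For $0<s<1$ and a polynomial $g$, $\langle g,e_{-s^2}\rangle=\mathbb E[\mathcal Gg(isW)]$.*

*(d) (Nelson, 1973.) If $p>2$ and $s^2\le1/(p-1)$, then $\|T_sh\|_{L^p}\le\|h\|$.*

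*Proof.* Part (a) follows from the generating function of the Hermite polynomials, the orthogonality of the monomials on $\mathbb C$, and the identity $\mathcal Gh(x)=\mathbb E[h(W+x)]$.

For (b), the formula $\sqrt{k!}\,H_k(x)=\mathbb E(x+iW)^k$ gives
$$
f(x)=(2\pi)^{-1/2}\int_{\mathbb R}\mathcal Gf(z)\,e^{(z-x)^2/2}\,dy,\qquad z=x+iy .
$$
Shift the contour to $\operatorname{Re}z=x/2$, where $|e^{(z-x)^2/2}|=e^{x^2/4-|z|^2/2}$.

The first identity in (c) is a Gaussian integral. For the last one, take $g=\sqrt{k!}\,H_k$. Both sides vanish for odd $k$, and both equal $(-s^2)^{k/2}(k-1)!!$ for even $k$. $\square$

The next lemma rests on an elementary restricted-range inequality, in the spirit of Mhaskar and Saff (1984).

**Lemma 3** (Bounded moment matching). *Let $\varepsilon>0$, let $K\ge0$ be an integer, and let $u\in L^2$. There is a function $\tilde u$ such that $\tilde u-u$ is orthogonal to $H_0,\dots,H_K$ and*
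$$
\|\tilde u\|\le C_\varepsilon\|u\|,\qquad\|\tilde u\|_\infty\le C_\varepsilon\sqrt{K+1}\,e^{(1+\varepsilon)K}\|u\| .
$$

*Proof.* Let $\mathcal P_K$ be the polynomials of degree at most $K$, and let $\Pi_K$ be the orthogonal projection onto them. The recurrence $wH_k=\sqrt{k+1}H_{k+1}+\sqrt kH_{k-1}$ gives $\mathbb E[W^2p(W)^2]\le4(K+1)\|p\|^2$ for $p\in\mathcal P_K$.

Let $I=\{w:w^2\le4(1+\varepsilon)(K+1)\}$. Markov's inequality gives $\|p1_I\|^2\ge\frac{\varepsilon}{1+\varepsilon}\|p\|^2$. The self-adjoint map $p\mapsto\Pi_K(p1_I)$ on $\mathcal P_K$ therefore has an inverse of norm at most $1+1/\varepsilon$.

Solve $\Pi_K(p1_I)=\Pi_Ku$ and take $\tilde u=p1_I$. Cramér's inequality $|H_k(w)|\le1.09\,e^{w^2/4}$ and Cauchy–Schwarz give the bound on $\|\tilde u\|_\infty$. $\square$

**Lemma 4** (A shift operator). *Define $SH_k=\sqrt{(k+1)/(k+2)}\,H_{k+2}$ and $J=S(2+S)^{-1}$. Then $\|S\|\le1$, $\|J\|\le1$, $T_\rho S=\rho^2ST_\rho$, and $(1-\mu S)e_\mu=1$ for $|\mu|<1$. Moreover, for every $r\in(0,1)$ there is a constant $C_r$ such that*
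$$
\|J^kv\|_\infty\le C_r\,r^{-k}\|v\|_\infty\qquad\text{for all }k\ge0 .
$$

*Proof.* The first three claims are immediate. The fourth follows from $\mathcal G(Sh)(z)=\int_0^zy\,\mathcal Gh(y)\,dy$ and Lemma 2(c). We also have $(Sh)'=wh-h'$ in the sense of distributions, and $\mathbb E[Sh]=0$. Both identities hold for each $H_k$ and extend to $L^2$ by continuity.

Let $\alpha\in\mathbb C$ satisfy $|\alpha-1/2|<1/2$, and put $\omega=\alpha/(1-\alpha)$, so that $\operatorname{Re}\omega>0$. For bounded $v$, define
$$
\chi(w)=\frac1{1-\alpha}\Big\{v(w)-\omega\int_0^wy\,e^{-\omega(w^2-y^2)/2}\,v(y)\,dy\Big\}.
$$
Then
$$
\|\chi\|_\infty\le\frac{1+|\omega|/\operatorname{Re}\omega}{|1-\alpha|}\,\|v\|_\infty,\qquad (1-\alpha)\chi'+\alpha w\chi=v' .
$$
The second identity says that $(1+\alpha S)\chi-v$ is constant, and taking expectations identifies the constant as $\mathbb E\chi-\mathbb Ev$. Hence
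$$
(1+\alpha S)^{-1}v=\chi+(\mathbb Ev-\mathbb E\chi)\,e_{-\alpha}.
$$
The function $e_{-\alpha}(w)=(1-\alpha)^{-1/2}e^{-\omega w^2/2}$ is bounded. Thus $(1+\alpha S)^{-1}$ is bounded on $L^\infty$, locally uniformly in $\alpha$.

For $|z|<1$ and $\alpha=(1-z)/2$, we have the following identity of operators on $L^2$:
$$
\sum_{k\ge0}z^kJ^k=(1+S/2)(1+\alpha S)^{-1}=\frac1{2\alpha}+\Big(1-\frac1{2\alpha}\Big)(1+\alpha S)^{-1}.
$$
Cauchy's formula on the circle $|z|=r$ now gives the last claim. $\square$
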